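# Exceptional families of elements for noncompact fields in uniformly smooth and uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a closed convex cone in an infinite dimensional, uniformly smooth and uniformly convex Banach space $E$ with duality mapping $J$. Isac and Li proved that, for completely continuous $T$, the field $J-T$ has an exceptional family of elements unless its complementarity problem on $K$ is solvable. We determine when this alternative holds for all continuous $T$ that multiply the Hausdorff measure of noncompactness by at most $k$. It fails exactly when $E^*$ contains a bounded curve, without cluster points at infinity, on every subset of which the generalized projection multiplies that measure by at least $1/k$. We deduce that it holds on all cones for some $k>0$ if and only if $E$ is asymptotically uniformly convex of power type 2. On the positive cone of $L_p[0,1]$ it holds exactly for $k\le p-1$ if $1<p<2$, for $k<1$ if $p=2$, and for $k=0$ if $2<p<\infty$.

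**Key words:** Exceptional family of elements (EFE), Complementarity, Generalized projection, Measure of noncompactness

## INTRODUCTION

The method of exceptional families of elements (EFE) rests on an alternative: a complementarity problem has a solution, or its mapping has an EFE (Isac *et al.*, 1997). In Hilbert spaces this is known for fields $I-T$ in which $T$ is a $k$-set contraction with $k<1$ (Isac, 1998; Isac and Cojocaru, 2002). Isac and Li (2005) proved it in uniformly smooth and uniformly convex Banach spaces for fields $J-T$ with $T$ completely continuous. Another approach in Banach spaces is given in (Bianchi *et al.*, 2006).

Isac and Li close by suggesting that further Hilbert space results, including those of (Isac, 1998), may extend to their spaces. This leads us to ask how much noncompactness of $T$ their alternative tolerates on a given cone.

Theorem 1 gives a necessary and sufficient condition for every cone and every $k$. The fixed point theorems of Darbo (1955) and Sadovskii (1967) require an estimate on all bounded sets. Our condition requires it only on one subset of each escaping curve, and an example shows that this is strictly weaker. We then relate the condition to asymptotic uniform convexity and evaluate it in $L_p$. In particular, the suggested extension is false in $L_p[0,1]$, $p>2$, for every $k>0$.

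Solvability under $k$-set contractive perturbations was studied abstractly by Tarafdar and Thompson (1987). Furi (2002) showed that solvability under compact perturbations need not survive small noncompact ones. Our counterexamples build on the idea of sliding along a closed ray (Klee, 1955) and on the work of Lin and Sternfeld (1985). To our knowledge, the criterion and the characterization given here are new.

## PRELIMINARY

Throughout, $E$ is a real, infinite dimensional, uniformly smooth and uniformly convex Banach space, and $K\subset E$ is a closed convex cone. The duality mapping $J:E\to E^*$ is the gradient of $\frac12\|\cdot\|^2$. It is continuous, homogeneous and strictly monotone. Weak convergence is denoted by $\rightharpoonup$, and $t_+=\max(t,0)$.

The Hausdorff measure of noncompactness $\chi(A)$ of a bounded set $A$ is the infimum of the $r>0$ for which finitely many balls of radius $r$ cover $A$. It vanishes exactly on relatively compact sets, is positively homogeneous, and is unchanged by taking convex hulls. Also $\chi(A\cup B)=\max(\chi(A),\chi(B))$.

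Since $E$ is reflexive, its modulus of asymptotic uniform convexity can be written as
$$\bar\delta(t)=\inf\{\liminf_n\|x+tz_n\|-1:\ \|x\|=\|z_n\|=1,\ z_n\rightharpoonup0\}.$$
The space is *asymptotically uniformly convex of power type 2* if $\bar\delta(t)\ge ct^2$ on $(0,1]$ for some $c>0$ (Johnson *et al.*, 2002; Baudier and Lancien, 2025).

We shall use four known results.

(A) (Browder, 1960) If $D$ is a nonempty finite dimensional compact convex set and $H:[a,b]\times D\to D$ is continuous, then $\{(t,y):H(t,y)=y\}$ has a connected subset meeting both $t=a$ and $t=b$.

(B) (Lindenstrauss, 1966) Every separable subset of a reflexive space lies in a separable subspace that is the range of a linear projection of norm one.

(C) (Gurarii and Gurarii, 1971; James, 1972) There are $q'\in(1,2]$ and $b>0$, depending only on $E$, such that $\|\sum a_nu_n\|\le b(\sum|a_n|^{q'})^{1/q'}$ for every normalized basic sequence $(u_n)$ in $E^*$ with basis constant at most 2.

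(D) (Lin and Sternfeld, 1985) Every noncompact closed convex subset of a Banach space has a Lipschitz self-mapping $S_0$ with $\inf\|S_0\xi-\xi\|>0$.

**Lemma 1** Let $B$ be a bounded subset of a reflexive space and $0<s<\chi(B)$. Then $B$ contains a sequence $x_n\rightharpoonup x$ with $\|x_n-x\|\to R\ge s$.

**Proof** The set $B$ is not within distance $s$ of a compact set. Hence we can choose $x_n\in B$ at distance more than $s$ from $\operatorname{conv}\{x_1,\dots,x_{n-1}\}$. Pass to a subsequence with $x_n\rightharpoonup x$ and $\|x_n-x\|\to R$. Since $x$ is a norm limit of finite convex combinations of the $x_n$, we have $R\ge s$. ∎

## COMPLEMENTARITY PROBLEMS AND $k$-FIELDS

For $f:E\to E^*$, the problem $NCP(f,K)$ asks for $x\in K$ with $f(x)$ in the dual cone and $\langle f(x),x\rangle=0$. Equivalently, $\langle f(x),v-x\rangle\ge0$ for all $v\in K$.

The generalized projection $\pi:E^*\to K$ of Alber (1996) is characterized by
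$$x=\pi y\iff x\in K\ \text{ and }\ \langle y-Jx,v-x\rangle\le0\ \text{ for all }v\in K.\tag{1}$$
It is uniformly continuous on bounded sets (Alber, 1996). By (1), it is positively homogeneous, $\|\pi y\|\le\|y\|$, and $\pi Jx=x$ for $x\in K$. The solutions of $NCP(J-T,K)$ are the fixed points of $\pi T$.

In these terms, an EFE for $J-T$ in the sense of (Isac and Li, 2005) is a family $\{x_r\}_{r>0}\subset K$ such that $\|x_r\|\to\infty$ as $r\to\infty$ and $\pi Tx_r=\mu_rx_r$ with $\mu_r>1$.

**Definition 1** Let $k\ge0$. A continuous mapping $T:E\to E^*$ is a *$k$-ball contraction* if, for every bounded $A$, the set $T(A)$ is bounded and $\chi(T(A))\le k\chi(A)$. We then call $J-T$ a *$k$-field*. The number $k$ is *admissible* for $K$ if, for every $k$-field $f$, either $NCP(f,K)$ has a solution or $f$ has an EFE.

The theorem of Isac and Li says that $0$ is admissible. If $k$ is admissible, so is every number in $[0,k]$. Note that $k$-Lipschitz mappings on $E$ are $k$-ball contractions.

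**Lemma 2** If $T$ has bounded range, then $J-T$ has no EFE. Moreover, $k$ is admissible if and only if $\pi T$ has a fixed point for every $k$-ball contraction $T$ with bounded range.

**Proof** An EFE satisfies $\|x_r\|\le\|Tx_r\|$. This gives the first assertion and the "only if" part.

For the converse, let $T$ be any $k$-ball contraction, and let $\Phi$ be the radial retraction onto the ball of radius $r$. Since $\Phi(A)\subset\operatorname{conv}(A\cup\{0\})$, the mapping $T\Phi$ is a $k$-ball contraction with bounded range. So $x=\pi T\Phi x$ for some $x\in K$. If $\|x\|\le r$, then $x$ is a solution. Otherwise $x_r=\Phi x$ has norm $r$ and $\pi Tx_r=(\|x\|/r)x_r$. If the second case occurs for every $r$, we obtain an EFE. ∎

## A NOTION OF ESCAPING CURVE

**Definition 2** An *escaping curve* in a Banach space is a bounded continuous mapping $\gamma$ on $[0,\infty)$ such that no sequence $\gamma(t_n)$ with $t_n\to\infty$ converges in norm.

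For such a curve, $\chi(\gamma(I))>0$ exactly when $I\subset[0,\infty)$ is unbounded. To produce escaping curves we need finite dimensional approximations that do not increase $\chi$.

**Lemma 3** Let $C\subset E^*$ be nonempty, separable, bounded, closed and convex. There is a continuous $P:[1,\infty)\times C\to C$ which maps each $[1,N]\times C$ into a polytope contained in $C$, and such that, whenever $t_n\to\infty$ and $y_n\in C$:

(i) $\chi(\{P(t_n,y_n)\})\le\chi(\{y_n\})$;

(ii) if $y_n\to y$, then $P(t_n,y_n)\to y$.

**Proof** Take a subspace $Y\supset C$ as in (B). For subsets of $C$, the measure $\chi$ can then be computed with centers in $Y$. Let $(c_i)$ be dense in $Y$ and put
$$d_m(y,y')=\max_{i\le m}\big|\,\|y-c_i\|-\|y'-c_i\|\,\big|.$$
The set $C$ is totally bounded for this pseudometric. Choose a finite $G_m\subset C$ such that the functions $\lambda_g(y)=(1/m-d_m(y,g))_+$, $g\in G_m$, have no common zero in $C$. Put $P(m,y)=\sum_g\lambda_g(y)g/\sum_g\lambda_g(y)$. By convexity of the norm,
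$$\|P(m,y)-c_i\|\le\|y-c_i\|+1/m\qquad(i\le m).$$
Interpolate linearly between consecutive integers. By density, for every $c\in Y$,
$$\limsup_{t\to\infty}\ \sup_{y\in C}\big(\|P(t,y)-c\|-\|y-c\|\big)\le0.$$
Applied to the centers of a finite cover, this gives (i). Applied to the limit of $(y_n)$, it gives (ii). ∎

**Theorem 1** A number $k\ge0$ fails to be admissible for $K$ if and only if there is an escaping curve $\gamma$ in $E^*$ such that
$$\chi(A)\le k\,\chi(\pi A)\quad\text{for every }A\subset\gamma([0,\infty)).\tag{2}$$

**Proof** *Necessity.* By Lemma 2 there is a $k$-ball contraction $T$ with bounded range such that $\pi T$ has no fixed point. Then $F=T\pi$ has none either. Put $C_0=\{F(0)\}$ and $C_{n+1}=\overline{\operatorname{conv}}(C_n\cup F(C_n))$. The closure $C$ of $\bigcup C_n$ is separable, bounded, convex and invariant under $F$. With $P$ from Lemma 3, the sets
$$Z_m=\{(t,y)\in[m,m+1]\times C:\ y=P(t,Fy)\},\qquad m\ge1,$$
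are compact. Write each $Z_m$ as a finite union of compact pieces of diameter at most $1/m$. Join two pieces by an edge if they intersect. This defines a locally finite graph.

By (A), for every $N$ some piece of $Z_1$ is connected in this graph to a piece of $Z_N$. Hence some component is infinite, and König's lemma gives an infinite path $V_0,V_1,\dots$ without repetitions. Choose $(t_n,y_n)\in V_n\cap V_{n+1}$. Then
$$t_n\to\infty,\qquad\|y_{n+1}-y_n\|\to0,\qquad y_n=P(t_n,Fy_n).$$
By Lemma 3(ii), the limit of a convergent subsequence of $(y_n)$ would be a fixed point of $F$, so no subsequence converges. By Lemma 3(i), every $A\subset\{y_n\}$ satisfies $\chi(A)\le\chi(T\pi A)\le k\chi(\pi A)$.

Let $\gamma$ be the polygonal curve with $\gamma(n)=y_n$. As $t\to\infty$, both $\gamma(t)-y_{\lfloor t\rfloor}$ and $\pi\gamma(t)-\pi y_{\lfloor t\rfloor}$ tend to zero. Hence $\gamma$ is escaping and satisfies (2).

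*Sufficiency.* We construct $T$ in three steps.

*Step 1: a simple ray on the unit sphere.* By (2), the curve $\pi\gamma$ is escaping. After deleting an initial interval, we may therefore assume that $\|\pi\gamma\|$ is bounded away from zero. The curve $\gamma/\|\pi\gamma\|$ is again escaping. It also satisfies (2): split any set of parameters into finitely many parts on which $1/\|\pi\gamma\|$ has arbitrarily small oscillation, and use the homogeneity of $\pi$ and $\chi$. So we may assume $\|\pi\gamma(t)\|=1$.

The image $\Sigma$ of $\pi\gamma$ is closed and locally compact, and $\pi\gamma$ extends to a path ending at $\infty$ in the one-point compactification of $\Sigma$. A path in a Hausdorff space contains an arc with the same distinct endpoints. Hence there is a homeomorphism $\sigma$ of $[0,\infty)$ onto a closed subset of $\Sigma$.

For each $t$ choose a point $\beta(t)$ of the curve $\gamma$ with $\pi\beta(t)=\sigma(t)$. The mapping $\beta$ need not be continuous, but $M=\sup\|\beta\|<\infty$ and
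$$\chi(\beta(I))\le k\chi(\sigma(I))\quad\text{for all }I\subset[0,\infty).\tag{3}$$

*Step 2: a mapping without fixed points.* The set $\Delta=\{r\sigma(t):0\le r\le1,\ t\ge0\}\subset K$ is closed, and $r,t$ are continuous coordinates on $\Delta\setminus\{0\}$. Choose a continuous $e:[0,\infty)\to(0,1]$ such that $\|\sigma(t')-\sigma(t)\|\le1/(1+t)$ whenever $|t'-t|\le e(t)$.

For $x=r\sigma(t)\ne0$ put $\nu=5(1-r)(1+t)$. Define $h(x)$ and $\theta(x)$ by the following table, interpolating linearly in $\nu$.

| $\nu$ | $0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|
| $h$ | $t+e(t)$ | $(t-e(t))_+$ | $(t-e(t))_+$ | $0$ | $0$ |
| $\theta$ | $1$ | $1$ | $(1-t)_+$ | $(1-t)_+$ | $1$ |

For $r\le1/5$ we have $h=0$ and $\theta=1$, so both functions extend continuously to $0$. Put $z(x)=\theta(x)\sigma(h(x))$.

We have $z(0)\ne0$. A fixed point $x\ne0$ of $z$ would satisfy $\theta=r$ and $h=t$. If $\nu\le1$ or $t=0$, then $\theta=1$, so $r=1$, $\nu=0$ and $h>t$. If $\nu>1$ and $t>0$, then $h<t$. Thus $z$ has no fixed point in $\Delta$.

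We also have, on $\Delta$,
$$\theta(x)\,(1+h(x))\,\|x-\sigma(h(x))\|\le6.\tag{4}$$
This is clear if $h\le2$. If $h>2$, then $t>1$ and $\nu<3$. For $2\le\nu<3$ we then have $\theta=0$. For $\nu\le2$ we have $|h-t|\le e(t)$, so that $\|x-\sigma(h)\|\le\frac{7}{5(1+t)}$ and $1+h\le2(1+t)$.

By Tietze's theorem, extend $h$ and $\theta$ continuously to $E$ with $h\ge0$ and $0\le\theta\le1$. Divide $\theta$ by $\max\{1,\frac16\theta(1+h)\|x-\sigma(h)\|\}$. This changes nothing on $\Delta$ and makes (4) valid on $E$. Now $z(x)=\theta(x)\sigma(h(x))$ defines a continuous mapping $E\to\Delta$ without fixed points.

*Step 3: the field.* For $a\in E$ put $y(a)=\theta(a)\beta(h(a))$, so that $\pi y(a)=z(a)$. If $a\in K$, then (1) gives
$$\langle y(a)-Ja,z(a)-a\rangle\ge\langle Jz(a)-Ja,z(a)-a\rangle>0.$$
Hence each $a\in E$ is the center of an open ball $W_a$ of radius at most $1/(1+h(a))$ such that
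$$\langle y(a)-Jx,z(x)-x\rangle>0\quad\text{for }x\in W_a\cap K.$$
For $a\notin K$ we simply take $W_a$ disjoint from $K$. Let $(\varphi_a)$ be a locally finite partition of unity subordinate to $(W_a)$, and put $Tx=\sum_a\varphi_a(x)y(a)$. Then $T$ is continuous with bounded range, and $\langle Jx-Tx,z(x)-x\rangle<0$ for all $x\in K$. So $NCP(J-T,K)$ has no solution.

Let $A$ be bounded and $A'=\{a:W_a\cap A\neq\emptyset\}$. Then $T(A)\subset\operatorname{conv}y(A')$. Fix $\eta,N>0$ and split $A'$ into three parts:

- Where $\theta(a)\le\eta$, we have $\|y(a)\|\le\eta M$.
- Where $h(a)\le N$, the points $y(a)$ lie in a compact set, by (3).
- Elsewhere, (4) gives $\operatorname{dist}(\sigma(h(a)),A)\le(1+6/\eta)/N$.

Applying (3) to the last part, and using $0\le\theta\le1$, we get
$$\chi(T(A))\le\max\{\eta M,\ k\chi(A)+k(1+6/\eta)/N\}.$$
Letting $N\to\infty$ and then $\eta\to0$ shows that $T$ is a $k$-ball contraction. By Lemma 2, $k$ is not admissible. ∎

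**Corollary 1** Let $\gamma:[0,\infty)\to E^*$ be bounded and continuous. Suppose that $\chi(\gamma([0,\infty)))\le\delta$ and that $\liminf_{t\to\infty}\|\pi\gamma(t)-c\|\ge\rho>0$ for every $c\in E$. Then $\delta/\rho$ is not admissible.

**Proof** The curve is escaping because $\pi$ is continuous. If $I$ is bounded, then $\chi(\gamma(I))=0$. If $I$ is unbounded, then $\chi(\pi\gamma(I))\ge\rho$. So (2) holds with $k=\delta/\rho$. ∎

The next example shows that $k$ can be admissible even though $\pi T$ increases $\chi$ for some $k$-ball contraction $T$.

**Example** Let $H=\ell_2$ have norm $|\cdot|$ and orthonormal basis $e_0,e_1,\dots$. Put $b_n=(e_0+e_n)/\sqrt2$ for $n\ge1$. For $a\in\{\pm b_n\}$ let $\phi_a(y)=(\langle y,a\rangle-0.9|y|)_+$. The open cones $C_a=\{\phi_a>0\}$ have half-aperture less than $30^\circ$ and their axes are at least $60^\circ$ apart, so they are disjoint. Put
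$$g(y)=\tfrac12|y|^2+\tfrac1{36}\sum_a\phi_a(y)^2,\qquad\text{so that}\qquad\nabla g(y)=y+\tfrac1{18}\sum_a\phi_a(y)\Big(a-0.9\frac y{|y|}\Big).$$
Each term of the last sum is 4-Lipschitz, and at most one is nonzero at any point. So $\nabla g-I$ is $\frac12$-Lipschitz. Hence $\|y\|_*=\sqrt{2g(y)}$ is a uniformly convex and uniformly smooth norm. Let $E^*=(H,\|\cdot\|_*)$ and $K=E$. Then $\|\cdot\|\le|\cdot|\le\|\cdot\|_*$ and $\pi=\nabla g$.

On $C_a$ we have $\pi y\in[0,1]y+\mathbb Ra$, and outside all the cones $\pi y=y$. So $\chi_E(\pi A)\le\chi_{E^*}(A)$ for every bounded $A$ that lies in one cone or misses all of them. By connectedness, an escaping curve either stays eventually in one cone or lies outside all of them at arbitrarily late times. It therefore violates (2) for $k<1$. Thus every $k<1$ is admissible.

Next, $\chi_{E^*}(A)\le\chi_E(A)$ for all bounded $A$. Indeed, let $0<s<\chi_{E^*}(A)$, take $y_n\rightharpoonup y$ in $A$ by Lemma 1, and put $w_n=y_n-y$. Eventually $w_n$ is outside all the cones, so $\|w_n\|_*=|w_n|\to R\ge s$. For any center $c$ we get $\|y_n-c\|\ge\langle w_n,y_n-c\rangle/|w_n|\to R$.

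Consequently $Tx=kx$ is a $k$-ball contraction. But $\pi Tb_n=k(1+\frac1{1800})b_n$, so $\pi T$ increases $\chi(\{b_n\})$ when $k<1$ is close to 1.

## APPLICATIONS TO THE GEOMETRY OF THE SPACE

**Definition 3** Consider the sequences with
$$x_n\in K,\qquad x_n\rightharpoonup x,\qquad\|x_n-x\|\to R>0.\tag{5}$$
Let $\kappa(K)$ be the infimum of $R^{-2}\liminf_n\langle Jx_n,x_n-x\rangle$ over all of them, with $\inf\emptyset=\infty$.

By monotonicity of $J$, we have $\kappa(K)\ge0$. Apply the definition to $x+t(x_n-x)$, $0<t\le1$, and integrate in $t$. Fatou's lemma shows that (5) implies
$$\liminf_n\|x_n\|^2\ge\|x\|^2+\kappa(K)R^2.\tag{6}$$

**Lemma 4** Let $A\subset E^*$ be bounded and $0<s<\chi(\pi A)$. Then $\pi A$ contains a sequence satisfying (5) with $R\ge s$ and $\limsup_n\langle Jx_n,x_n-x\rangle\le R\chi(A)$.

**Proof** Take $x_n=\pi y_n$, $y_n\in A$, from Lemma 1. If $A$ is covered by balls of radius $\delta$ with centers $c_1,\dots,c_l$, then by (1)
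$$\langle Jx_n,x_n-x\rangle\le\langle y_n,x_n-x\rangle\le\max_i\langle c_i,x_n-x\rangle+\delta\|x_n-x\|\to\delta R.\qquad∎$$

**Lemma 5** Let $\varepsilon>\kappa(K)$ and $\eta>0$. There are $x\in K$, $R>0$ and weakly null sequences $(z_n)\subset E$, $(u_n)\subset E^*$ such that:

(i) $(u_n)$ is basic with constant at most 2, $\|u_n\|\le2$ and $\chi(\{u_n\})\le1$;

(ii) $\sum_{n,m}|\langle u_n,z_m\rangle-\delta_{nm}|\le\eta$;

(iii) the set $Q=\overline{\operatorname{conv}}(\{x\}\cup\{x+Rz_n\})$ lies in $K$, and $\langle Jw-Jx,v-w\rangle\le\varepsilon R^2$ for all $w\in E$ and $v\in Q$.

**Proof** Take a sequence (5) with $\langle Jx_n-Jx,x_n-x\rangle\le\varepsilon R^2$ for all $n$, and put $z_n=(x_n-x)/R$. The function $D(w)=\frac12\|w\|^2-\langle Jx,w\rangle+\frac12\|x\|^2$ is convex and nonnegative, vanishes at $x$, and has gradient $Jw-Jx$. Hence $D(x_n)\le\varepsilon R^2$, and so $D\le\varepsilon R^2$ on $Q$. Now (iii) follows from $\langle Jw-Jx,v-w\rangle\le D(v)-D(w)$.

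Along a subsequence, $Jz_n/\|z_n\|\rightharpoonup u$. Put $u_n=Jz_n/\|z_n\|-u$. Then $\|u_n\|\le2$, $\chi(\{u_n\})\le1$ and $\langle u_n,z_n\rangle\to1$. Both sequences are weakly null, so an inductive choice of a subsequence gives (ii). The usual selection of a basic subsequence gives (i). ∎

**Theorem 2** Every $k\ge0$ with $k<\kappa(K)$ is admissible for $K$, and no $k>32\kappa(K)$ is admissible.

**Proof** Suppose $k$ is not admissible, and let $A$ be the image of the curve in Theorem 1. Then $0<\chi(A)\le k\chi(\pi A)$, while Lemma 4 gives $\kappa(K)\chi(\pi A)\le\chi(A)$. Hence $k\ge\kappa(K)$.

Now let $\varepsilon>\kappa(K)$ and apply Lemma 5 with $\eta=1$. Let $a(t)$ be the polygonal curve through $u_1,u_2,\dots$, and put $\gamma(t)=Jx+4\varepsilon Ra(t)$. Then $\chi(\gamma([0,\infty)))\le4\varepsilon R$.

For given $t$, let $u_m$ have weight at least $\frac12$ in $a(t)$. Put $v=x+Rz_m$ and $w=\pi\gamma(t)$. By (1) and (iii),
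$$4\varepsilon R\langle a(t),v-w\rangle\le\langle Jw-Jx,v-w\rangle\le\varepsilon R^2.$$
By (ii), it follows that $\langle a(t),w-x\rangle\ge R/4-o(1)$ as $t\to\infty$. Since $a(t)\rightharpoonup0$ and $\|a(t)\|\le2$, we get $\liminf\|\pi\gamma(t)-c\|\ge R/8$ for every $c\in E$. By Corollary 1, $32\varepsilon$ is not admissible. ∎

If the constant is allowed to depend on the space, the counterexample can be made Lipschitz.

**Theorem 3** There is a constant $C_E$ with the following property. For every closed convex cone $K\subset E$ and every $\varepsilon>\kappa(K)$, there is a $C_E\varepsilon$-Lipschitz mapping $T:E\to E^*$ with bounded range such that $NCP(J-T,K)$ has no solution.

**Proof** Take $q'$ and $b$ from (C), and let $q\ge2$ be the conjugate exponent. Put $\Lambda=\{\xi\in\ell_q:\xi_n\ge0,\ \sum\xi_n\le1\}$.

The Euclidean projection of $\mathbb R^m$ onto $\Lambda\cap\mathbb R^m$ is continuous and piecewise affine. Each of its linear parts restricts a vector to a set of coordinates and possibly subtracts their mean. It is therefore 2-Lipschitz for the $\ell_q$ norm. These projections are compatible as $m$ varies, so they extend to a 2-Lipschitz retraction $\Gamma:\ell_q\to\Lambda$.

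Take $S_0:\Lambda\to\Lambda$ from (D) and put $S=S_0\Gamma$. Since $\|S_0\Gamma\xi-\Gamma\xi\|=\|\Gamma S\xi-\Gamma\xi\|\le2\|S\xi-\xi\|$, the number $d=\inf_{\xi\in\ell_q}\|S\xi-\xi\|$ is positive. The duality mapping $J_q$ of $\ell_q$ is Lipschitz because $q\ge2$. Hence
$$G(\xi)=J_q\Big(\frac{S\xi-\xi}{\|S\xi-\xi\|}\Big)$$
is Lipschitz, with a constant $L$ depending only on $q$. Also $\|G(\xi)\|=1$ and $\langle G(\xi),S\xi-\xi\rangle\ge d$.

Apply Lemma 5 with $\eta=d/2$. By (C), the formula $Uw=(\langle u_n,w\rangle)_n$ defines an operator $U:E\to\ell_q$ with $\|U\|\le2b$. For $w\in E$ put
$$\xi=\frac{U(w-x)}R,\qquad Tw=Jx+\frac{4\varepsilon R}d\,U^*G(\xi),\qquad v=x+R\sum_n(S\xi)_nz_n\in Q.$$
The mapping $T$ has bounded range and Lipschitz constant at most $16b^2L\varepsilon/d$. By (ii), the vector $U(v-w)/R$ differs from $S\xi-\xi$ by at most $d/2$ in norm. Thus $\langle Tw-Jx,v-w\rangle\ge2\varepsilon R^2$. Together with (iii), this gives $\langle Jw-Tw,v-w\rangle\le-\varepsilon R^2$. So $w$ is not a solution. ∎

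**Corollary 2** For a closed convex cone $K\subset E$ the following are equivalent:

(a) some $k>0$ is admissible;

(b) for some $k>0$, the alternative holds for all fields $J-T$ with $T$ $k$-Lipschitz;

(c) $\kappa(K)>0$.

For $K=E$ these conditions hold if and only if $E$ is asymptotically uniformly convex of power type 2. In that case a single $k>0$ is admissible for all cones in $E$.

**Proof** Clearly (a) implies (b). Theorem 3 and Lemma 2 show that (b) implies (c), and Theorem 2 shows that (c) implies (a). The last assertion follows from $\kappa(K)\ge\kappa(E)$.

If $\kappa(E)>0$, then (6) gives $\bar\delta(t)\ge\sqrt{1+\kappa(E)t^2}-1$. Conversely, let $\bar\delta(t)\ge ct^2$ on $(0,1]$, where $0<c\le1$. For a sequence (5) put $a=\|x\|$ and $N=\liminf\|x_n\|$. If $R\le a$, then $N\ge a+cR^2/a$. If $0<a<R$, then convexity of the norm and $\bar\delta(1)\ge c$ give $N\ge a+cR$. If $a=0$, then $N=R$. In each case $N^2-a^2\ge c^2R^2$. Since $\langle Jx_n,x_n-x\rangle\ge\frac12(\|x_n\|^2-\|x\|^2)$, we get $\kappa(E)\ge c^2/2$. ∎

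## APPLICATIONS TO COMPLEMENTARITY PROBLEMS IN $L_p$

The next inequality, without its last term, is the known sharp convexity estimate for $L_p$ (Ball *et al.*, 1994). We repeat the usual computation in order to keep that term, which decides the endpoint $k=p-1$.

**Lemma 6** If $1<p<2$ and $x,y\in L_p(\mu)$, then
$$\langle Jx-Jy,x-y\rangle\ge(p-1)\|x-y\|^2+(2-p)(\|x\|-\|y\|)^2.$$

**Proof** By continuity we may assume that $x,y$ are simple functions and $v=x-y\ne0$. Put $w_t=y+tv$, $N(t)=\|w_t\|$ and $g=N^2/2$. For all but finitely many $t$, the function $w_t$ has no zero on $\{v\ne0\}$, and
$$g''=(p-1)N^{2-p}\int_{\{v\ne0\}}|w_t|^{p-2}v^2\,d\mu+(2-p)N'^2.$$
By Hölder's inequality the first term is at least $(p-1)\|v\|^2$. Since $g$ is convex, $\langle Jx-Jy,v\rangle=g'(1)-g'(0)\ge\int_0^1g''$. Finally, $\int_0^1N'^2\ge(N(1)-N(0))^2$. ∎

**Theorem 4** Let $1<p<\infty$, and let $K$ be a closed convex cone in $L_p[0,1]$ containing all nonnegative functions. The set of admissible numbers for $K$ is
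$$[0,p-1]\ \text{ if }p<2,\qquad[0,1)\ \text{ if }p=2,\qquad\{0\}\ \text{ if }p>2.$$
For $p>2$ this remains true in every equivalent uniformly smooth and uniformly convex norm. For $p<2$ the number $p-1$ is admissible for every closed convex cone in $L_p[0,1]$.

**Proof** Let $p<2$ and let $K$ be any closed convex cone. By Lemma 6, $\kappa(K)\ge p-1$. Suppose that $p-1$ is not admissible. Theorem 1 gives a bounded set $A$ with $s_0=\chi(\pi A)>0$ and $\chi(A)\le(p-1)s_0$. Let $M$ bound the norms in $\pi A$. For $0<s<s_0$ take the sequence of Lemma 4. By (6),
$$\liminf_n(\|x_n\|-\|x\|)\ge\frac{(p-1)R^2}{2M}.$$
Lemmas 4 and 6 now give $\chi(A)\ge(p-1)s+cs^3$, where $c=(2-p)(p-1)^2/(4M^2)>0$. Letting $s\to s_0$ yields a contradiction. For $p=2$ we have $\kappa(K)\ge1$, so every $k<1$ is admissible.

From now on let $K$ contain the nonnegative functions. Put $\psi_t(\omega)=\operatorname{sign}\sin((1+t)(\omega-\frac12))$. This function takes each of the values $\pm1$ on a set of measure $\frac12$. Both in $L_p$ and in its dual, it depends continuously on $t$ and tends weakly to zero as $t\to\infty$.

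For $0<\lambda<1$, the function $1+\lambda\psi_t$ lies in $K$ and its norm $N_\lambda$ does not depend on $t$. Let $\gamma(t)=J(1+\lambda\psi_t)$. Then $\gamma(t)$ is a fixed constant plus $\delta_\lambda\psi_t$, where
$$\delta_\lambda=\tfrac12N_\lambda^{2-p}\big((1+\lambda)^{p-1}-(1-\lambda)^{p-1}\big).$$
So $\chi(\gamma([0,\infty)))\le\delta_\lambda$. For every $c\in L_p$ we also have
$$\|\pi\gamma(t)-c\|\ge\langle\psi_t,1+\lambda\psi_t-c\rangle\to\lambda.$$
By Corollary 1, $\delta_\lambda/\lambda$ is not admissible. This ratio tends to $p-1$ as $\lambda\to0$, and it equals 1 when $p=2$. This settles the case $p\le2$.

Finally, let $p>2$ and take any equivalent norm as in the statement. Choose disjointly supported $z_n\ge0$ with $\int z_n^p=1$. They are weakly null, and we may assume $\|z_n\|\to R>0$. If $\kappa(K)>0$, repeated use of (6) gives $n_1<n_2<\cdots$ with
$$\|z_{n_1}+\dots+z_{n_m}\|^2\ge m\,\kappa(K)R^2/2\quad\text{for all }m.$$
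The left side is $O(m^{2/p})$, which is impossible. Hence $\kappa(K)=0$, and by Theorem 2 no $k>0$ is admissible. ∎

## COMMENTS

The argument by which Isac and Li (2005) show that their condition $(\Theta)$ excludes an EFE uses no compactness. Conversely, $J-T$ satisfies $(\Theta)$ whenever $T$ has bounded range. By Lemma 2, the admissible numbers are therefore exactly the $k$ for which $(\Theta)$ guarantees a solution for all $k$-fields.

The Kuratowski measure of noncompactness lies between $\chi$ and $2\chi$, so Corollary 2 also holds for $k$-set contractions. Theorem 1 and the positive thresholds in Theorem 4 are proved only for $\chi$. We do not know the best constant in place of 32 in Theorem 2. It is larger than 1, since in our Example every $k<1$ is admissible while Lemma 4, applied to $\{b_n\}$, gives $\kappa(E)<1$.

## References

Alber, Y., 1996. Metric and Generalized Projection Operators in Banach Spaces: Properties and Applications. *In*: Kartsatos, A. (Ed.), Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. Marcel Dekker, New York, p.15-50.

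Ball, K., Carlen, E.A., Lieb, E.H., 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, **115**:463-482.

Baudier, F.P., Lancien, G., 2025. Asymptotic and nonlinear geometries of Banach spaces and their interactions. arXiv:2512.00817.

Bianchi, M., Hadjisavvas, N., Schaible, S., 2006. Exceptional families of elements for variational inequalities in Banach spaces. *J. Optim. Theory Appl.*, **129**:23-31.

Browder, F.E., 1960. On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.*, **4**:183-191.

Darbo, G., 1955. Punti uniti in trasformazioni a codominio non compatto. *Rend. Sem. Mat. Univ. Padova*, **24**:84-92.

Furi, M., 2002. Stably solvable maps are unstable under small perturbations. *Z. Anal. Anwend.*, **21**:203-208.

Gurarii, V.I., Gurarii, N.I., 1971. Bases in uniformly convex and uniformly smooth Banach spaces. *Izv. Akad. Nauk SSSR Ser. Mat.*, **35**:210-215 (in Russian).

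Isac, G., 1998. Exceptional Families of Elements for $k$-fields in Hilbert Spaces and Complementarity Theory. Proc. ICOTA'98, Perth, Australia, p.1135-1143.

Isac, G., Cojocaru, M.G., 2002. Functions without exceptional family of elements and the solvability of variational inequalities on unbounded sets. *Topol. Methods Nonlinear Anal.*, **20**:375-391.

Isac, G., Li, J.L., 2005. Exceptional family of elements and the solvability of complementarity problems in uniformly smooth and uniformly convex Banach spaces. *J. Zhejiang Univ. SCI.* doi:10.1631/jzus.2005.A0289.

Isac, G., Bulavski, V.A., Kalashnikov, V.V., 1997. Exceptional families, topological degree and complementarity problems. *J. Global Optim.*, **10**:207-225.

James, R.C., 1972. Super-reflexive spaces with bases. *Pacific J. Math.*, **41**:409-419.

Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G., 2002. Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces. *Proc. London Math. Soc.*, **84**:711-746.

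Klee, V.L., 1955. Some topological properties of convex sets. *Trans. Amer. Math. Soc.*, **78**:30-45.

Lin, P.K., Sternfeld, Y., 1985. Convex sets with the Lipschitz fixed point property are compact. *Proc. Amer. Math. Soc.*, **93**:633-639.

Lindenstrauss, J., 1966. On nonseparable reflexive Banach spaces. *Bull. Amer. Math. Soc.*, **72**:967-970.

Sadovskii, B.N., 1967. A fixed-point principle. *Funct. Anal. Appl.*, **1**:151-153.

Tarafdar, E.U., Thompson, H.B., 1987. On the solvability of nonlinear noncompact operator equations. *J. Austral. Math. Soc. Ser. A*, **43**:103-126.
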